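\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\title{Contamination Detection by Gating:\\ Gaussian Populations and Corner-Free Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In flow cytometry, rare cells are sought by gating: the cells descend a tree whose splits each look at two markers, and only the counts in the leaves are kept. We ask how many leaves such a tree needs to detect a contamination among $n$ cells at the rate of the likelihood ratio test. We fix the number $d\ge3$ of markers and take the worst case over pairs of Gaussian populations at total variation distance at least $1/2$.

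Trees that split on one marker, such as those of Gaucher, Blanchard and Chazal, need $\Omega(n^{d-1})$ leaves. Trees that draw straight lines in scatterplots need $\Omega(n^{\lceil d/2\rceil-1})$. We show that if regions of any shape may be drawn, then $\exp(O(\sqrt{\log n}))$ leaves suffice, whatever the covariance matrices. With high probability, such a tree can be built from $d+1$ labeled cells of each population. On the other hand, no power of $\log n$ suffices. For three markers, the answer is, up to constant powers, the reciprocal of the largest density of a corner-free subset of the $n\times n$ grid. The upper bound extends to mixtures of a fixed number of Gaussians. It fails for a population concentrated near a cubic hypersurface in $15$ markers.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A sample is contaminated when a small fraction of its points comes from a distribution $f^1$ other than the reference distribution $f^0$. Gaucher, Blanchard and Chazal \cite{GBC} study how to test for this when labeled points from both distributions are available. They cut the sample space into bins with a decision tree, and use a weighted sum of the bin counts. If some bin is likely under $f^1$ and has probability zero under $f^0$, a fraction of order $1/n$ can be detected among $n$ points, instead of the usual $1/\sqrt n$. Much therefore rests on the partition. They observe that binning can only lower the signal. Here we ask how much is lost by the best tree of a given size.

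\paragraph{Gating} A cytometer measures $d$ markers on each cell, but an analyst looks at two at a time. She draws a region in a scatterplot, passes the cells on each side to further scatterplots, and finally counts. The result is a decision tree, more flexible than those of \cite{GBC}, whose splits compare one marker with a threshold. Its number of leaves is a real cost, since the probability of each leaf has to be estimated.

The obvious difficulty is a population characterized by a relation among many markers, such as $x_1+\dots+x_d\approx0$. No scatterplot displays this relation. We will see that gating can nevertheless isolate it with $n^{o(1)}$ leaves, and that for three markers the number needed is governed by a classical problem of additive combinatorics.

\subsection{Related works}

Detection limits for sparse mixtures with a known null distribution are studied in \cite{Ingster,DJ,CW}. Kernel tests that learn both components from labeled samples are analyzed in \cite{GJPS}. These tests have access to all the coordinates of a point at once.

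The loss due to binning is well understood when the bins may be arbitrary sets. Optimal bins are obtained by thresholding the likelihood ratio \cite{Tsitsiklis}, and the reverse data processing inequality of Pensia, Jog and Loh \cite{PJL} implies that $O(\log n)$ bins preserve the detection limit up to a constant. Such bins need not be the leaves of a small gating tree. Our lower bounds show that no polylogarithmic analogue holds for gating, even for two Gaussians. They apply to every tree, unlike lower bounds that exploit the greedy choice of splits \cite{TKB}.

A gating tree is a communication protocol in which each player sees two coordinates. For $d=3$ this is the number-on-forehead model. Chandra, Furst and Lipton \cite{CFL} showed that deciding whether three bounded integers have a given sum is equivalent in that model to the corners problem, and derived a protocol from Behrend's construction \cite{Behrend}. See \cite{LPS,LS,HPSSS} for explicit and improved protocols. For $d>3$ the players in those works see $d-1$ coordinates, while ours still see two. The closest precedent for our construction is that of Gowers and Janzer \cite{GJ}, who force linear relations among many vectors by prescribing their pairwise inner products. We combine this idea with the random torus embedding of Green and Wolf \cite{GW} and the announcement of carries from \cite{LPS}. The only deep result we use is the corners theorem of Jaber, Liu, Lovett, Ostuni and Sawhney \cite{JLLOS}. We are not aware of an earlier link between these questions and contamination detection.

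\subsection{Preliminary considerations}

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. All densities are positive on $\R^d$, and bins of measure zero are ignored.

\paragraph{Detection limit} We observe $n$ independent points with density $f_\theta=(1-\theta)f^0+\theta f^1$, and test $\theta=0$ against $\theta>0$. Write $P_\theta$ for the law with density $f_\theta$. For a finite partition $\cP$ of $\R^d$, the Hellinger distances before and after binning are given by
\[
h(\theta)^2=\int\big(\sqrt{f_\theta}-\sqrt{f^0}\big)^2,\qquad
h_\cP(\theta)^2=\sum_{B\in\cP}\big(\sqrt{P_\theta(B)}-\sqrt{P_0(B)}\big)^2 .
\]
The corresponding \emph{detection limits} are
\[
\theta_n=\sup\{\theta\in[0,1]: nh(\theta)^2\le1\},\qquad
\theta_n(\cP)=\sup\{\theta\in[0,1]: nh_\cP(\theta)^2\le1\}.
\]

\begin{lemma}\label{lem:basic}
Write $p_B=P_0(B)$ and $q_B=P_1(B)$.
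\begin{enumerate}
\item[(i)] The functions $h(\theta)^2/\theta$ and $h_\cP(\theta)^2/\theta$ are nondecreasing. Moreover, $h(\theta)\ge\theta\,\TV(f^0,f^1)$ and $1/(2n)\le\theta_n\le\theta_n(\cP)$.
\item[(ii)] $h_\cP(\theta)^2\le\theta^2+\sum_{B\in\cP}\min\{\theta q_B,\ \theta^2q_B^2/p_B\}$.
\item[(iii)] If $R$ is a union of bins and $P_1(R)>P_0(R)$, then
\[
\theta_n(\cP)\le\frac{2\sqrt{P_0(R)/n}+1/n}{P_1(R)-P_0(R)} .
\]
\end{enumerate}
\end{lemma}

Let $\lambda>1$. By (i) and the usual bounds for product measures, the power of any test against $\theta\le\theta_n/\lambda$ exceeds its level by at most $\lambda^{-1/2}$. Against $\theta\ge\lambda\theta_n$, the two errors of the likelihood ratio test sum to at most $e^{-\lambda/2}$. The same holds for $\theta_n(\cP)$ and tests based on the bin counts.

\paragraph{Trees and gates} Each inner node of a binary tree asks whether $x$ lies in a set $S$, and the leaves form a partition $\cP$. We distinguish three kinds of splits.
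\begin{itemize}
\item A \emph{one-marker split} has $S=\{x:x_i\in A\}$ for a Borel set $A\subset\R$. The DROP algorithm of \cite{GBC} uses such splits, with $A$ a half-line.
\item A \emph{$k$-linear split} has for $S$ a half-space whose normal has at most $k$ nonzero coordinates. For $k=2$ this is a straight line in a scatterplot.
\item A \emph{scatterplot split} has $S=\{x:(x_i,x_j)\in A\}$ for a Borel set $A\subset\R^2$.
\end{itemize}
A \emph{gating tree} is a tree with scatterplot splits. A \emph{gate} is a finite intersection of sets of this last kind, so every leaf of a gating tree is a gate. Both notions are invariant under increasing transformations of the markers, such as a rescaling to $[0,1]^d$.

\paragraph{Detection limits for simple splits} Let $v=(1,\dots,1)/\sqrt d$ and $n\ge5$. Our test case is the \emph{thin pair}
\[
P_0=\mathcal N(0,I_d),\qquad P_1=\mathcal N\big(0,\ I_d-(1-n^{-2})vv^\top\big).
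\]
The slab $|\langle x,v\rangle|\le2/n$ has probability at most $2/n$ under $P_0$ and at least $0.95$ under $P_1$. Hence, by Lemma \ref{lem:basic}(iii),
\begin{equation}\label{eq:thin}
\TV(f^0,f^1)\ge1/2\qquad\text{and}\qquad\theta_n\le8/n .
\end{equation}
This is the fastest regime of \cite[Lemma 2]{GBC}. Simple splits reach it only with very large trees.

\begin{theorem}\label{thm:simple}
Let $1\le k<d$ and $r=\lceil d/k\rceil$. For the thin pair, every tree with $k$-linear splits and at most $K$ leaves satisfies
\[
\sum_{B\in\cP}\frac{q_B^2}{p_B}\le CK^{1/(r-1)}
\qquad\text{and}\qquad
\theta_n(\cP)\ge c\left(\frac{1}{\sqrt{nK^{1/(r-1)}}}\vee\frac1n\right).
\]
If $n,K\ge C$, some such tree attains the second bound up to a constant factor. The same statements hold for one-marker splits, with $r=d$.
\end{theorem}

The signal of a partition in \cite{GBC} is $\overline\sigma^2_\cP=\sum_Bq_B^2/p_B-1$. For a reference sample of size $n^0$, the detection rate given there contains the term $\sqrt{K/(n^0\widehat\sigma^2)}$, where $\widehat\sigma^2$ estimates $\overline\sigma_\cP^2$. By Theorem \ref{thm:simple}, on the thin pair the population version of this term is at least $c/\sqrt{n^0}$ for every axis-parallel tree, of any size.

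\subsection{Outline and contribution}

On the thin pair, replacing thresholds by arbitrary subsets of one marker gains nothing, and straight lines in scatterplots only lower the exponent. Does it help to draw regions of arbitrary shape? Let $K_n(d)$ be the smallest integer $K$ such that every pair of Gaussian densities on $\R^d$ with $\TV(f^0,f^1)\ge1/2$ admits a gating tree with at most $K$ leaves and $\theta_n(\cP)\le2\theta_n$. The covariance matrices are unrestricted, so it is not obvious that $K_n(d)$ is finite.

In Section \ref{sec:upper} we show that $K_n(d)\le\exp(C\sqrt{\log n})$. The construction also covers Gaussian mixtures, and it needs only $d+1$ labeled points per component. In Section \ref{sec:lower} we show that, for $d\ge3$ and large $n$,
\[
K_n(d)\ge\exp\big(c(\log n)^{1/600}\big),\qquad\text{and}\qquad
\log K_n(3)\asymp\log\frac1{\delta(n)},
\]
where $\delta(n)$ is the largest density of a corner-free subset of the $n\times n$ grid. We also give a non-Gaussian population for which polynomially many leaves are needed. All proofs are in the Appendix.

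\section{A gating tree with subpolynomially many leaves}\label{sec:upper}

\subsection{Checking a linear relation two markers at a time}

Suppose that a quantity takes at most $m$ values and that, given the answers obtained so far, it depends on at most two coordinates. It can then be determined with $\lceil\log_2m\rceil$ scatterplot splits. We say that the tree \emph{reads} it.

A \emph{zero test} with error $\varepsilon$ is a random gating tree on $\Z^d$, with leaves labeled ``accept'' or ``reject'', that decides whether $y_1+\dots+y_d=0$. At every $y\in\Z^d$, it must be correct with probability at least $1-\varepsilon$. Let $D_d(\varepsilon)$ be the smallest worst-case depth of such a test.

\begin{lemma}\label{lem:zero}
For $d\ge2$ and $\varepsilon\in(0,1/2]$, we have $D_d(\varepsilon)\le C\sqrt{\log(1/\varepsilon)}$.
\end{lemma}

The test sends each $y_i$ to a point $w_i$ of an $L$-dimensional cube, so that the relation becomes $\sum_iw_i=0$. It then uses the identity
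\[
\Big|\sum_iw_i\Big|^2=\sum_{i,j}\langle w_i,w_j\rangle ,
\]
in which every term involves at most two markers. Reading each term to $O(L)$ binary digits confines all $L$ coordinates of the sum to within $2^{-L}$. So $O(L)$ splits give an error of $2^{-L^2}$. The depth does not depend on the size of the integers, which is why no assumption on covariance matrices will be needed.

\subsection{The Simplex Gating Tree}

Suppose that there are $J$ populations, and that we hold labeled points $Z_{j0},\dots,Z_{jd}$ from population $j$. They span a simplex, which defines affine coordinates $\ell_j=(\ell_{j1},\dots,\ell_{jd})$ by
\[
x=Z_{j0}+\sum_{a=1}^d\ell_{ja}(x)(Z_{ja}-Z_{j0}).
\]
Write $\ell_{ja}(x)=\sum_{i}\ell_{jai}(x_i)$, where each $\ell_{jai}$ is an affine function of one marker.

\begin{definition}[Simplex Gating Tree]\label{def:tree}
Fix a mesh $\omega>0$, an integer $M\ge1$ and an error $\varepsilon>0$. Let $y_{jai}=\lfloor\ell_{jai}(x_i)/\omega\rfloor$. For each pair $(j,a)$ in turn, the tree does the following.
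\begin{enumerate}
\item It reads $y_{ja1},\dots,y_{jad}$ modulo $2M+1$. Let $t\in\{-M,\dots,M\}$ be congruent to their sum.
\item It applies a zero test with error $\varepsilon$ and depth $D_d(\varepsilon)$ to $(y_{ja1}-t,y_{ja2},\dots,y_{jad})$. It records $t$ if the test accepts, and the symbol $*$ otherwise.
\end{enumerate}
The zero tests are drawn once, independently of all the data.
\end{definition}

For each population, the tree thus either locates the cell accurately relative to that population, or reports that it is far away.

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $n\ge3$, $J\ge2$ and $\eta\in(0,1/2]$. There is a choice of $(\omega,M,\varepsilon)$, depending only on $(d,n,J,\eta)$, for which the Simplex Gating Tree has depth at most
\[
CJ\big(\sqrt{\log n}+\log(J/\eta)\big)
\]
and the following holds. Let $g_1,\dots,g_J$ be any Gaussian densities on $\R^d$, and let the points $Z_{ja}\sim g_j$ be independent. With probability at least $1-\eta$, the leaves satisfy
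\[
\theta_n(\cP)\le(1+\eta)\,\theta_n
\]
simultaneously for all mixtures $f^0,f^1$ of $g_1,\dots,g_J$ such that $\TV(f^0,f^1)\ge\eta$.
\end{theorem}

For fixed $J$, take $\eta=e^{-\sqrt{\log n}}$. Then every cell passes through $O(\sqrt{\log n})$ scatterplots, there are $\exp(O(\sqrt{\log n}))$ leaves, and the detection limit is preserved up to a factor $1+o(1)$. The same tree serves for all proportions of the cell types, as long as $f^0$ and $f^1$ remain $\eta$ apart.

The regions are intricate, and this cannot be avoided. Let $d\ge3$, and suppose that each region of a gating tree with $K$ leaves is a Boolean combination of at most $m$ half-planes. The hyperplanes involved cut $\R^d$ into at most $(Km+1)^d$ cells, which are the leaves of a finer tree with $2$-linear splits. By Theorem \ref{thm:simple}, the bound $\theta_n(\cP)\le2\theta_n$ on the thin pair then forces $Km\ge cn^{1/4}$.

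\subsection{Detection rate of a supervised test}

The quantity $\theta_n(\cP)$ describes tests that know the probabilities of the leaves. Since there are few leaves, estimating these probabilities costs little. Consider the setting of \cite{GBC}, with $n^0$ labeled points from $f^0$ and $n^1$ from $f^1$.

\begin{corollary}\label{cor:test}
Let $d\ge2$, $\alpha\in(0,1/2)$, $n\ge3$, $n^0\ge n+d+1$ and $n^1\ge d+1$. There is a test that builds a gating tree from $d+1$ points of each labeled sample, uses only leaf counts afterwards, and has type I error at most $\alpha$ for all densities $f^0,f^1$. If $f^0$ and $f^1$ are Gaussian with $\TV(f^0,f^1)\ge\alpha$, it has power at least $1-2\alpha$ whenever
\[
\theta\ge\alpha^{-C}e^{C\sqrt{\log n}}\,\theta_n .
\]
\end{corollary}

On the thin pair, this test has detection rate $n^{-1+o(1)}$ with a reference sample of about the size of the test sample.

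\section{Lower bounds}\label{sec:lower}

\subsection{Corner-free sets}

A \emph{corner} is a triple $(i,j),(i+m,j),(i,j+m)$ with $m\ne0$. Let $\delta(N)$ be the largest value of $|A|/N^2$ over sets $A\subset\{0,\dots,N-1\}^2$ that contain no corner. Theorem 1.1 of \cite{JLLOS} states that, for a finite abelian group $\Gamma$, a corner-free subset of $\Gamma\times\Gamma$ has density at most $\exp(-c(\log|\Gamma|)^{1/600})$, where $c$ is an absolute constant. Taking $\Gamma=\Z/4N\Z$ gives
\begin{equation}\label{eq:corners}
\delta(N)\le16\exp\big(-c(\log N)^{1/600}\big).
\end{equation}
In the other direction, Behrend's construction gives $\delta(N)\ge\exp(-C\sqrt{\log N})$; see \cite{LS,Green} for improvements of the constant.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $n\ge5$. For the thin pair, every partition of $\R^d$ into $K$ gates satisfies
\[
\theta_n(\cP)\ge\frac{c\,\delta(n)^{-1/11}}{Kn}.
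\]
\end{theorem}

The reason is that a gate which contains three points of the hyperplane $v^\perp$ forming a corner must also contain a fourth point off that hyperplane. A gate that keeps the reference cells out is therefore almost corner-free on $v^\perp$, and so it holds few contaminating cells. For three markers, this is the only obstruction, for all Gaussian pairs.

\begin{corollary}\label{cor:main}
For $d\ge3$ and $n\ge C$,
\[
\exp\big(c(\log n)^{1/600}\big)\le K_n(d)\le\exp\big(C\sqrt{\log n}\big),
\qquad\text{and}\qquad
c\,\delta(n)^{-1/11}\le K_n(3)\le\delta(n)^{-C}.
\]
\end{corollary}

In particular, $K_n(3)=\exp(o(\sqrt{\log n}))$ if and only if $\delta(n)=\exp(-o(\sqrt{\log n}))$. Improving the order of the exponent for two Gaussians in three markers is equivalent to improving it in Behrend's bound for corners.

\subsection{A curved population}

Theorem \ref{thm:upper} uses the fact that a Gaussian population can only be thin along linear relations. It does not extend to polynomial relations. Let $\varphi_s$ be the density of $\mathcal N(0,s^2)$.

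\begin{proposition}\label{prop:curved}
Let $d=15$ and $F(x)=\sum_{j=1}^5x_jx_{5+j}x_{10+j}$. Let $f^0$ be the standard Gaussian density, and let $f^1$ be proportional to $f^0\cdot\varphi_{1/n}(F)$. For $n\ge C$, we have $\TV(f^0,f^1)\ge1/2$ and $\theta_n\le C/n$, while every partition into $K$ gates satisfies
\[
\theta_n(\cP)\ge c\,(Kn)^{-4/5}.
\]
\end{proposition}

For this pair, a gating tree needs $\Omega(n^{1/4})$ leaves to reach a detection limit of order $1/n$.

\section{Conclusions}

For separated Gaussian populations in fixed dimension, looking at two markers at a time is enough to match the likelihood ratio test with $n^{o(1)}$ leaves. When $d\ge3$, this needs both the second dimension of the scatterplot and regions of intricate shape: without either one, polynomially many leaves are required in the worst case. Our tree shows what gating can express, and is not meant to be drawn by hand. The lower bounds concern populations that become thinner as $n$ grows.

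We have not found the explicit order of $\log K_n(d)$. For $d=3$, Corollary \ref{cor:main} shows that this is the same problem as finding the order of $\log(1/\delta(n))$. For $d>3$, we do not know whether the same equivalence holds.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

We use two lemmas, which are proved afterwards. The first bounds the information lost by a partition on which each component is either nearly constant or negligible. For a map $T$ with finitely many values, $h_T$ refers to the partition into level sets of $T$.

\begin{lemma}\label{lem:suff}
Let $\gamma\le1/8$ and $\beta>0$. Suppose that for each $j$ there is a union $E_j$ of level sets of $T$ such that $\int_{E_j^c}g_j\le\beta$, and such that $\log g_j$ varies by at most $\gamma$ on each level set contained in $E_j$. Then, for all mixtures $f^0,f^1$ of the $g_j$ and all $\theta\in[0,1]$,
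\[
h_T(\theta)\ge(1-8\gamma)h(\theta)-4\gamma\theta-4\sqrt\beta .
\]
\end{lemma}

The second says that a random simplex is not too flat.

\begin{lemma}\label{lem:frame}
Let $\zeta_0,\dots,\zeta_d$ be independent standard Gaussian vectors in $\R^d$, and let $W$ be the matrix with columns $\zeta_a-\zeta_0$, $1\le a\le d$. For $\kappa\ge1$, the three numbers $|\zeta_0|$, $\|W\|$ and $\|W^{-1}\|$ are at most $\kappa$ with probability at least $1-C/\kappa$.
\end{lemma}

\paragraph{Choice of the parameters} With large constants $C_1,C_2$ depending on $d$, set
\[
\gamma=\frac{\eta^2}{80},\qquad\beta=\frac{\eta^2}{4900\,n},\qquad
\kappa=\frac{C_1J}{\eta},\qquad R=2\sqrt{\log(2^{d/2}/\beta)},
\]
\[
\omega=\frac{\gamma}{C_2\kappa^4R},\qquad
M=\Big\lceil\frac{2\kappa^2R}{\omega}\Big\rceil+d,\qquad
\varepsilon=\frac{\eta\beta}{2dJ^2}.
\]
The depth of the tree is at most
\begin{equation}\label{eq:depth}
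Jd\Big(d\lceil\log_2(2M+1)\rceil+D_d(\varepsilon)\Big)
\le CJ\Big(\log(J/\eta)+\log\log n+D_d(\varepsilon)\Big).
\end{equation}
Lemma \ref{lem:zero} now gives the announced depth.

\paragraph{The ideal partition} Let $s_{ja}=\sum_iy_{jai}$, so that
\begin{equation}\label{eq:round}
0\le\ell_{ja}(x)-\omega s_{ja}(x)<d\omega .
\end{equation}
Let $T_{ja}=s_{ja}$ if $|s_{ja}|\le M$, and $T_{ja}=*$ otherwise. Set $T=(T_{ja})_{j,a}$ and $E_j=\{x: T_{ja}(x)\ne*\text{ for all }a\}$. We check the assumptions of Lemma \ref{lem:suff}.

Let $g_j$ have mean $\mu_j$ and covariance $\Sigma_j$, and put $z_j(x)=\Sigma_j^{-1/2}(x-\mu_j)$. The vectors $\zeta_a=z_j(Z_{ja})$ are independent and standard Gaussian. In the notation of Lemma \ref{lem:frame},
\[
z_j(x)=\zeta_0+W\ell_j(x).
\]
For $C_1$ large, the bounds of that lemma hold for all $j$ with probability at least $1-\eta/2$. We work on this event.

If $|z_j(x)|\le R$, then $|\ell_j(x)|\le\kappa(R+\kappa)\le2\kappa^2R$, so $x\in E_j$ by \eqref{eq:round}. A standard Gaussian vector satisfies $\E e^{|\zeta|^2/4}=2^{d/2}$. Hence $\int_{E_j^c}g_j\le2^{d/2}e^{-R^2/4}=\beta$.

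On $E_j$, \eqref{eq:round} gives $|\ell_{ja}|\le\omega(M+d)\le C\kappa^2R$, so $|z_j|\le C\kappa^3R$. On a level set of $T$ inside $E_j$, the vector $z_j$ varies by at most $\kappa d^{3/2}\omega$. Since $\log g_j+|z_j|^2/2$ is constant, $\log g_j$ varies there by at most $C\kappa^4R\omega$. This is at most $\gamma$ for $C_2$ large.

\paragraph{The actual partition} Let $\widehat T(x)$ be the list of symbols recorded by the tree. It is constant on each leaf. In Definition \ref{def:tree}, we have $s_{ja}=t$ if and only if $|s_{ja}|\le M$. So $\widehat T(x)=T(x)$ unless a zero test errs at $x$. For fixed $x$ and fixed labeled points, this has probability at most $Jd\varepsilon$. By Fubini's theorem,
\[
\E\sum_j\int_{\{\widehat T\ne T\}}g_j\le J^2d\varepsilon=\eta\beta/2 .
\]
By Markov's inequality, the sum is at most $\beta$ with probability at least $1-\eta/2$. In that case, under any mixture of the $g_j$, the laws of $T$ and $\widehat T$ are within $\beta$ in total variation, and hence within $\sqrt{2\beta}$ in Hellinger distance. Thus $h_\cP\ge h_{\widehat T}\ge h_T-2\sqrt{2\beta}$.

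\paragraph{Conclusion} With probability at least $1-\eta$, both events hold. If $\TV(f^0,f^1)\ge\eta$, then $\theta\le h(\theta)/\eta$, and Lemma \ref{lem:suff} yields
\[
h_\cP(\theta)\ge\Big(1-8\gamma-\frac{4\gamma}\eta\Big)h(\theta)-7\sqrt\beta
\ge\Big(1-\frac\eta{10}\Big)h(\theta)-\frac{\eta}{10\sqrt n}.
\]
If $(1+\eta)\theta_n>1$ there is nothing to prove. Otherwise $nh(\theta_n)^2=1$ by continuity. At $\theta=(1+\eta)\theta_n$, Lemma \ref{lem:basic}(i) gives $nh(\theta)^2\ge1+\eta$. Therefore
\[
nh_\cP(\theta)^2\ge(1-\eta/5)^2(1+\eta)>1,
\]
which implies $\theta_n(\cP)\le\theta$. \qed

\subsubsection{Proof of Lemma \ref{lem:suff}}

Replace each $g_j$ by $g_j\one_{E_j}$, without renormalizing, and mark the resulting objects with a tilde. We have $\widetilde f_\theta\le f_\theta$ and $\int(f_\theta-\widetilde f_\theta)\le\beta$. So these two functions are within $\sqrt\beta$ in Hellinger distance, both before and after binning. Hence $|h-\widetilde h|$ and $|h_T-\widetilde h_T|$ are at most $2\sqrt\beta$, and it suffices to show that
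\begin{equation}\label{eq:tilde}
\widetilde h_T(\theta)+4\gamma\theta\ge(1-8\gamma)\widetilde h(\theta).
\end{equation}

Let $\Phi=|\widetilde f_\theta^{\,1/2}-(\widetilde f^0)^{1/2}|$, so that $\|\Phi\|_2=\widetilde h(\theta)$. We define a function $\Psi$ with $\|\Psi\|_2=\widetilde h_T(\theta)$, one level set $B$ at a time. On $B$, each of $\widetilde f^0,\widetilde f^1$ either vanishes identically, or is positive with a logarithm that varies by at most $\gamma$.

If $\widetilde f^0=0$ on $B$, then $B$ contributes $\theta\int_B\widetilde f^1$ to both squared distances, and we set $\Psi=\Phi$. Otherwise, let $\rho=\widetilde f^1/\widetilde f^0$ and $\overline\rho=\int_B\widetilde f^1/\int_B\widetilde f^0$. Put $u=1-\theta+\theta\rho$ and $\overline u=1-\theta+\theta\overline\rho$. Then $\Phi=|\sqrt u-1|(\widetilde f^0)^{1/2}$, and we set $\Psi=|\sqrt{\overline u}-1|(\widetilde f^0)^{1/2}$. Since $|\rho-\overline\rho|\le(e^{2\gamma}-1)\rho\le4\gamma\rho$, for $u>0$ we get
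\[
|\sqrt u-\sqrt{\overline u}|\le4\gamma\,\frac{\theta\rho}{\sqrt u}\le4\gamma\big(\theta+2|\sqrt u-1|\big).
\]
The last step uses $\theta\rho=u-1+\theta$ if $u\ge1$, and $\rho\le u$ if $u<1$. If $u=0$, then $\overline u=0$ and the left-hand side vanishes. In all cases,
\[
\Psi+4\gamma\theta(\widetilde f^0)^{1/2}\ge(1-8\gamma)\Phi\ge0 .
\]
Taking $L^2$ norms gives \eqref{eq:tilde}. \qed

\subsubsection{Proof of Lemma \ref{lem:frame}}

The first two bounds follow from Markov's inequality. The $a$-th row of $W^{-1}$ has norm $1/\Delta_a$, where $\Delta_a$ is the distance from $\zeta_a$ to the affine hull of the other $d$ points. Given those points, $\Delta_a$ is the absolute value of a Gaussian variable of variance one, so $\PP(\Delta_a\le t)\le t$. Since $\|W^{-1}\|\le\sqrt d\max_a\Delta_a^{-1}$, we get $\PP(\|W^{-1}\|>\kappa)\le d^{3/2}/\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

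We need some elementary properties of $\delta$, and an inequality for a single gate.

\begin{lemma}\label{lem:delta}
We have $\delta(N)\ge1/N$, and $\delta(N')\le4\delta(N)$ for $N'\ge N$. For every integer $m\ge1$, $\delta((2N)^m)\ge(\delta(N)/4)^m$.
\end{lemma}

\begin{lemma}\label{lem:gate}
Let $d\ge3$. For the thin pair, every gate $G$ and every integer $N\ge2$ satisfy
\[
P_1(G)\le C\delta(N)+CN^9P_0(G).
\]
\end{lemma}

By Lemma \ref{lem:gate}, each bin satisfies $q_B\le C\delta(N)$ or $q_B\le CN^9p_B$. In Lemma \ref{lem:basic}(ii), use the first term of the minimum in the first case and the second term otherwise. This gives
\[
h_\cP(\theta)^2\le CK\delta(N)\theta+CN^9\theta^2 .
\]
Take $N=\lceil n^{1/11}\rceil$ and $\theta=c_0/(K\delta(N)n)$. Then $\theta\le c_0N/n$, so
\[
nh_\cP(\theta)^2\le Cc_0+Cc_0^2N^{11}/n\le1
\]
for a small enough constant $c_0$. Hence $\theta_n(\cP)\ge\theta$. Finally, Lemma \ref{lem:delta} gives $4\delta(n)\ge\delta((2N)^{11})\ge(\delta(N)/4)^{11}$, so $\delta(N)\le5\delta(n)^{1/11}$. \qed

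\subsubsection{Proof of Lemma \ref{lem:delta}}

A row of the grid is corner-free, which gives the first bound. For the second, cover the larger grid by $\lceil N'/N\rceil^2\le4(N'/N)^2$ translates of the smaller one.

For the third, let $A\subset\{0,\dots,N-1\}^2$ be corner-free, and consider the $|A|^m$ points $\sum_{l<m}(2N)^la_l$ with $a_l\in A$. Suppose that $(x,y)$, $(x',y)$ and $(x,y')$ are such points and that $x'+y=x+y'$. These additions involve no carries in base $2N$, so the same relation holds for each digit. As $A$ is corner-free, $x$ and $x'$ have the same digits. The new set is therefore corner-free. \qed

\subsubsection{Proof of Lemma \ref{lem:gate}}

We average over small random grids, following Varnavides \cite{Varnavides}. Let $X\sim P_1$, and let $U$ be independent and uniform on $[0,N^{-2}]$. For $0\le i,j<N$ and $|m|<N$, put
\[
b_{i,j,m}=(i,\ j,\ -i-j-m,\ 0,\dots,0),\qquad Y_{i,j,m}=X+Ub_{i,j,m}.
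\]
Let $A=\{(i,j):Y_{i,j,0}\in G\}$. The vector $Ub_{i,j,0}$ is orthogonal to $v$ and has norm at most $\sqrt6/N$. Since $P_1$ is standard Gaussian in the directions of $v^\perp$, the law of $Y_{i,j,0}$ is within $\sqrt6/(N\sqrt{2\pi})\le1/N$ of $P_1$ in total variation. Hence
\begin{equation}\label{eq:average}
P_1(G)-\frac1N\le\frac{\E|A|}{N^2}\le\delta(N)+\PP(A\text{ contains a corner}).
\end{equation}

Suppose that $A$ contains $(i,j)$, $(i+m,j)$ and $(i,j+m)$ with $m\ne0$. The point $Y_{i,j,m}$ differs from $Y_{i+m,j,0}$ only in the first coordinate, from $Y_{i,j+m,0}$ only in the second, and from $Y_{i,j,0}$ only in the third. On every pair of coordinates, it therefore agrees with a point of $G$. Since $G$ is a gate, $Y_{i,j,m}\in G$.

Fix a triple $(i,j,m)$ with $m\ne0$, and write $Y=Y_{i,j,m}$. We have $f^1(x)\le\varphi_{1/n}(\langle x,v\rangle)$ and $\langle b_{i,j,m},v\rangle=-m/\sqrt d$. So the density of $Y$ at $y$ is at most
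\[
N^2\int_\R\varphi_{1/n}\big(\langle y,v\rangle+um/\sqrt d\big)\,du\le N^2\sqrt d .
\]
The event $\mathcal E=\{|X|^2\le4\log N\}$ fails with probability at most $2^{d/2}/N$. Since $|Ub_{i,j,m}|\le2$, on $\mathcal E$ we have $|Y|^2\le8\log N+8$, and so $f^0(Y)\ge cN^{-4}$. It follows that $\PP(\{Y\in G\}\cap\mathcal E)\le CN^6P_0(G)$. There are at most $2N^3$ triples, so
\[
\PP(A\text{ contains a corner})\le C/N+CN^9P_0(G).
\]
We conclude with \eqref{eq:average} and $1/N\le\delta(N)$. \qed

\subsection{Proof of Theorem \ref{thm:simple}}

\paragraph{Sections of a leaf} Let $G$ be a leaf and $Q=z+[0,1]^d$ with $z\in\Z^d$. Suppose that $G'=G\cap Q$ has volume $|G'|>0$. Let $a(t)$ be the $(d-1)$-dimensional volume of $G'\cap\{\langle x,v\rangle=t\}$. We claim that
\begin{equation}\label{eq:section}
a(t)\le C|G'|^{1-1/r}.
\end{equation}

For one-marker splits, $G'=\prod_iA_i$. Projecting along the $j$-th axis gives $a(t)\le\sqrt d\prod_{i\ne j}|A_i|$. The geometric mean of these $d$ bounds is \eqref{eq:section} with $r=d$.

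For $k$-linear splits, replace $G'$ by its closure and move its centroid to the origin. Then $G'$ is a polytope defined by inequalities $\psi(x)\le1$, where each linear form $\psi$ has at most $k$ nonzero coefficients. A convex body with centroid at the origin satisfies $-G'\subset dG'$ \cite{BF}. So each $\psi$ takes values in $[-d,1]$ on $G'$.

Let $w$ be the width of $G'$ in the direction $v$, and let $e_1,\dots,e_d$ be the standard basis. The point $2\sqrt d\,we_i$ has inner product $2w$ with $v$, so it lies outside $G'$. Hence, for every $i$, one of the forms satisfies $\psi(e_i)>1/(2\sqrt d\,w)$. Choose an index $i_1$ and such a form $\psi_1$. Then choose $i_2$ outside the support of $\psi_1$ and a corresponding form $\psi_2$, and so on, always avoiding all earlier supports. This can be done $r$ times, because $(r-1)k<d$. The matrix $(\psi_a(e_{i_b}))_{a,b\le r}$ is triangular, with determinant at least $(2\sqrt d\,w)^{-r}$. Integrating first over $x_{i_1},\dots,x_{i_r}$, and then over the other coordinates, which range over a unit cube, gives
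\[
|G'|\le(d+1)^r(2\sqrt d\,w)^r .
\]
Also, $G'$ contains two cones on opposite sides of the section, with heights adding up to $w$. So $a(t)\le d|G'|/w$. The two bounds together give \eqref{eq:section}.

\paragraph{Lower bound} Since $n\ge5$, we have $\varphi_{1/n}(t)\le\sqrt2\,\varphi_{\sqrt2/n}(t)e^{-t^2/2}$. Thus $f^1(x)\le Cf^0(x)\varphi_{\sqrt2/n}(\langle x,v\rangle)$. Integrating over the sections and using \eqref{eq:section}, we get
\[
P_1(G\cap Q)\le C\big(\sup_Qf^0\big)|G\cap Q|^{1-1/r}
\le C\,\frac{\sup_Qf^0}{(\inf_Qf^0)^{1-1/r}}\,P_0(G)^{1-1/r}.
\]
The fraction is at most $C\exp(-|z|^2/(2r)+C|z|)$, which is summable over $z\in\Z^d$. So every leaf satisfies $q_B\le Cp_B^{1-1/r}$. By concavity,
\[
\sum_B\frac{q_B^2}{p_B}\le C\sum_Bq_B^{(r-2)/(r-1)}\le CK^{1/(r-1)} .
\]
Lemma \ref{lem:basic}(ii) gives $h_\cP(\theta)^2\le C\theta^2K^{1/(r-1)}$. Together with $\theta_n(\cP)\ge1/(2n)$, this proves the lower bound.

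\paragraph{Upper bound} Divide the markers into $r$ nonempty groups of size at most $k$, and let $S_1,\dots,S_r$ be the sums over the groups. Let $M\le n$ be a positive integer. For each $a<r$, use thresholds to place $S_a$ in $(-\infty,0)$, in $[1,\infty)$, or in one of the $M$ intervals $[t_a,t_a+1/M)$ that make up $[0,1)$. When all these sums lie in $[0,1)$, use two more splits to check whether
\[
\Big|S_r+\sum_{a<r}t_a\Big|\le\frac{r+2\sqrt d}{M}.
\]
This tree has at most $3(M+2)^{r-1}$ leaves. Let $R$ be the union of the leaves where the check succeeds.

On $R$ we have $|\langle x,v\rangle|\le C/M$, so $P_0(R)\le C/M$. Let $x_\perp$ be the projection of $x$ on $v^\perp$. If $n\ge8\sqrt d$, then $R$ contains every $x$ such that $|\langle x,v\rangle|\le2/n$ and $S_a(x_\perp)\in(1/4,3/4)$ for all $a<r$. Under $P_1$ these two conditions are independent, and $(S_a(x_\perp))_{a<r}$ is a nondegenerate Gaussian vector whose law does not depend on $n$. So $P_1(R)\ge c$.

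For $M\ge C$, Lemma \ref{lem:basic}(iii) gives $\theta_n(\cP)\le C/\sqrt{nM}$. It remains to take $M=\min\{n,\lfloor(K/3)^{1/(r-1)}\rfloor-2\}$. The case $k=1$ also covers one-marker splits. \qed

\subsection{Proof of the remaining results}

\subsubsection{Proof of Lemma \ref{lem:basic}}

The functions $h^2$ and $h_\cP^2$ are convex and vanish at $0$, which gives the monotonicity in (i). The rest of (i) follows from $h_\cP\le h$, from the standard inequalities $h(\theta)^2/2\le\TV(f^0,f_\theta)\le h(\theta)$, and from $\TV(f^0,f_\theta)=\theta\,\TV(f^0,f^1)$.

For (ii), apply $(\sqrt x-\sqrt p)^2\le\min\{|x-p|,(x-p)^2/p\}$ with $x=p+\theta(q-p)$. The right-hand side is at most $\theta^2p$ if $q\le p$, and at most $\min\{\theta q,\theta^2q^2/p\}$ otherwise.

For (iii), merging bins gives $h_\cP(\theta)\ge\sqrt{P_\theta(R)}-\sqrt{P_0(R)}$. This exceeds $1/\sqrt n$ as soon as $\theta$ exceeds the stated bound. \qed

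\subsubsection{Proof of Lemma \ref{lem:zero}}

Let $L=\lceil\sqrt{\log_2(1/\varepsilon)}\,\rceil$ and $\tau=2^{-L-1}$. Draw $\xi$ uniformly in $[0,1)^L$. Let $u_i\in[0,1)^L$ be the fractional part of $y_i\xi$, and let $U=\sum_iu_i$. Roundings and inequalities between vectors are understood coordinatewise.

The tree first reads the vectors $\lfloor du_i\rfloor$, which takes $dL\lceil\log_2d\rceil$ splits. Let $V=d^{-1}\sum_i\lfloor du_i\rfloor$ and $m=\lceil V\rceil\in\{0,\dots,d-1\}^L$. Since $V\le U<V+1$, we have $U=m$ whenever $U\in\Z^L$.

Now that $m$ is known, the vector $w_i=u_i-m/d\in[-1,1]^L$ depends only on $y_i$. The tree reads the $d^2$ integers
\[
a_{ij}=\big\lfloor d^2\tau^{-2}\langle w_i,w_j\rangle\big\rfloor ,
\]
and accepts if $\sum_{i,j}a_{ij}\le0$. Each $a_{ij}$ takes at most $2Ld^2\tau^{-2}+1$ values, so the total depth is at most $CL$. Since $\sum_iw_i=U-m$,
\[
\sum_{i,j}a_{ij}\le d^2\tau^{-2}|U-m|^2<\sum_{i,j}a_{ij}+d^2 .
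\]

Let $s=\sum_iy_i$, so that $U\equiv s\xi$ modulo $\Z^L$. If $s=0$, then $U=m$ and the tree accepts. If $s\ne0$, then $s\xi$ is uniform modulo $\Z^L$. Acceptance implies $|U-m|<\tau$, so each coordinate of $s\xi$ is within $\tau$ of an integer. This has probability $(2\tau)^L=2^{-L^2}\le\varepsilon$. \qed

\subsubsection{Proof of Corollary \ref{cor:test}}

Build the tree of Theorem \ref{thm:upper} with $J=2$ and $\eta=\alpha$. It has $K\le\alpha^{-C}e^{C\sqrt{\log n}}$ leaves. Compute the leaf frequencies of the test sample and of $n$ unused reference points. Reject if their Hellinger distance exceeds $2t$, where $t=\sqrt{2K/(\alpha n)}$.

Condition on the tree. The frequencies $\widehat\pi$ of $n$ draws from a law $\pi$ on the leaves satisfy
\[
\E\sum_B\big(\sqrt{\widehat\pi_B}-\sqrt{\pi_B}\big)^2\le\sum_B\frac{\E(\widehat\pi_B-\pi_B)^2}{\pi_B}\le\frac Kn .
\]
By Markov's inequality, with probability at least $1-\alpha$ both frequency vectors are within $t$ of their expectations in Hellinger distance. So the level is at most $\alpha$, and the power is at least $1-\alpha$ if $h_\cP(\theta)>4t$. By Lemma \ref{lem:basic}(i), this holds when $\theta>32K\theta_n(\cP)/\alpha$. For Gaussian densities with $\TV(f^0,f^1)\ge\alpha$, Theorem \ref{thm:upper} gives $\theta_n(\cP)\le2\theta_n$ with probability at least $1-\alpha$. \qed

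\subsubsection{Proof of Corollary \ref{cor:main}}

Theorem \ref{thm:lower} and \eqref{eq:thin} give $K_n(d)\ge c\,\delta(n)^{-1/11}$ for all $d\ge3$. With \eqref{eq:corners}, this proves both lower bounds. Theorem \ref{thm:upper} with $J=2$ and $\eta=1/2$ gives the upper bound on $K_n(d)$. In the form \eqref{eq:depth}, it also gives
\begin{equation}\label{eq:K3}
\log K_n(3)\le C\big(\log\log n+D_3(c/n)\big).
\end{equation}
We now build a zero test from an arbitrary corner-free set, using the protocol of \cite{CFL}.

\paragraph{Bounded integers} Let $N\ge2$, and let $A\subset\{0,\dots,N-1\}^2$ be corner-free with density $\delta(N)$. A translate of $A$ by a uniform vector of $\{1-N,\dots,N-1\}^2$ contains a given grid point with probability at least $\delta(N)/4$. By a union bound, some $\nu=\lfloor8\log N/\delta(N)\rfloor+1$ translates cover the grid. Color each grid point by the index, in $\{1,\dots,\nu\}$, of the first translate containing it. Give the rest of $\Z^2$ the color $0$.

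Let $a_1,a_2,a_3\in\{0,\dots,N-1\}$, and let $t$ be a fixed integer. The points
\[
(a_1,a_2),\qquad(t-a_2-a_3,\ a_2),\qquad(a_1,\ t-a_1-a_3)
\]
each depend on two of the $a_i$. They coincide if $a_1+a_2+a_3=t$, and they form a corner otherwise. The first has a nonzero color. So the three colors agree if and only if the sum is $t$, and this can be decided with $3\lceil\log_2(\nu+1)\rceil$ splits.

\paragraph{Arbitrary integers} Draw $\xi$ uniformly in $[0,1)$. Let $u_i$ be the fractional part of $y_i\xi$, and let $a_i=\lfloor Nu_i\rfloor$. Accept if $\sum_ia_i$ is one of the numbers $Nm-e$ with $m,e\in\{0,1,2\}$. If $\sum_iy_i=0$, then $\sum_iu_i\in\{0,1,2\}$ and the test accepts. Otherwise, $\sum_iu_i$ is uniform modulo $1$, and acceptance requires it to be within $3/N$ of an integer. Hence
\[
D_3(6/N)\le27\lceil\log_2(\nu+1)\rceil .
\]

Take $N=(2n)^2$. For large $n$ we have $6/N\le c/n$, and $\delta(N)\ge(\delta(n)/4)^2$ by Lemma \ref{lem:delta}. So \eqref{eq:K3} gives $\log K_n(3)\le C(\log\log n+\log(1/\delta(n)))$. By \eqref{eq:corners}, the second term dominates for large $n$. \qed

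\subsubsection{Proof of Proposition \ref{prop:curved}}

Write a point of $\R^{15}$ as $(x,y,z)$ with $x,y,z\in\R^5$, so that $F=\sum_jx_jy_jz_j$. Expectations are under $P_0$. Every pair of coordinates misses one of the three blocks. So the indicator of a gate $G$ factors as $\chi_1(y,z)\chi_2(x,z)\chi_3(x,y)$, where the $\chi_i$ are indicators.

Let $I_G(\lambda)=\E[\one_Ge^{i\lambda F}]$. As in \cite{BNS}, we remove $\chi_3$ by the Cauchy--Schwarz inequality. With $z'$ an independent copy of $z$,
\[
|I_G(\lambda)|^2\le\E_{z,z'}\Big|\E_{x,y}\Big[\chi_1(y,z)\chi_1(y,z')\,\chi_2(x,z)\chi_2(x,z')\,e^{i\lambda\sum_j(z_j-z_j')x_jy_j}\Big]\Big| .
\]
The inner expectation has the form $\iint\phi(x)\psi(y)e^{i\sum_j\mu_jx_jy_j}\,dx\,dy$, where $\mu_j=\lambda(z_j-z'_j)$ and $|\phi|,|\psi|$ are bounded by the standard Gaussian density. By Plancherel's theorem, its modulus is at most $C\prod_j|\mu_j|^{-1/2}$. Since $\E|z_j-z_j'|^{-1/2}$ is finite, we obtain
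\[
|I_G(\lambda)|\le\min\{P_0(G),\ C|\lambda|^{-5/4}\}.
\]
Let $H=\E\varphi_{1/n}(F)$ be the normalizing constant of $f^1$. We write $\varphi_{1/n}$ as a Fourier integral and split the integral at $|\lambda|=P_0(G)^{-4/5}$. This gives
\[
HP_1(G)=\frac1{2\pi}\int e^{-\lambda^2/(2n^2)}I_G(\lambda)\,d\lambda\le CP_0(G)^{1/5}.
\]

For $G=\R^{15}$, the function $I_G$ is the characteristic function of $F$. It is integrable, so $F$ has a bounded density. It is also positive, because $F$ is a centered Gaussian variable given $(x,y)$. So $H$ is nondecreasing in $n$, and $H\ge c$. The region $R=\{|F|\le t/n\}$ therefore satisfies $P_0(R)\le Ct/n$ and $P_1(R^c)\le C\int_{|u|>t}\varphi_1(u)\,du$. Take for $t$ a large constant. For large $n$ we get $\TV(f^0,f^1)\ge1/2$, and Lemma \ref{lem:basic}(iii) gives $\theta_n\le C/n$.

Finally, every bin satisfies $p_B\ge cq_B^5$. Hence
\[
\min\{\theta q_B,\ \theta^2q_B^2/p_B\}\le(\theta q_B)^{3/4}\big(C\theta^2q_B^{-3}\big)^{1/4}\le C\theta^{5/4}.
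\]
Lemma \ref{lem:basic}(ii) gives $h_\cP(\theta)^2\le CK\theta^{5/4}$, which proves the lower bound on $\theta_n(\cP)$. \qed

\end{document}
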